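# Quantized Network Optimization With Linear Convergence: The Exact Connectivity Condition and the Optimal Rate for Long Packets

Claude

*Autonomous unpublished manuscript*

**Abstract**—This note studies $N$ labeled agents that minimize a convex sum of smooth costs on $\mathbb R^n$, with a bounded solution set and a local error bound. They exchange $b$-bit packets once per period $T$ over an arbitrary sequence of directed graphs. We prove that linear convergence on this problem class is possible if and only if the graphs are jointly strongly connected with positive frequency. Sufficiency holds for $b\ge 3N+2$, by an algorithm that uses no constant of the costs. Necessity holds for every finite $b$, for randomized algorithms, and already for strongly convex costs with Lipschitz gradients. For fixed smoothness and error-bound constants, the best worst-case convergence exponent is $(\sigma+o(1))\ln b/(nT)$ as $b\to\infty$. Here $\sigma$ is an explicit parameter of the graph sequence, equal to the reciprocal of the diameter for a fixed connected undirected graph. As an application, we find the exact threshold on the long-run fraction of time for which each link may be jammed.

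**Index Terms**—Communication complexity, distributed convex optimization, linear convergence rate, quantized communication, time-varying networks.

## I. INTRODUCTION

Agents that solve an optimization problem over a digital network can send only finitely many bits at a time, and some of their packets are lost. It is therefore natural to ask which networks permit linear convergence to an exact solution, and at what rate.

Chen, Liang, Li, and Cheng [1] gave a sufficient condition. On a fixed connected undirected graph, their quantized primal-dual algorithm converges linearly under metric subregularity, with any positive bandwidth. They also showed that a rate $O(\gamma^{-t})$ needs a bandwidth of at most $C_0\ln\gamma+C_1$ when the sampling period can be tuned. Their encoder uses the subregularity constant and a bound on the solution. Other linearly convergent schemes cover general contractive iterations [2], [3], the Polyak–Łojasiewicz condition [4], [5], and fixed directed graphs [6], [7]. On time-varying graphs, linear convergence for strongly convex costs is known with exact messages [8] and sparsified messages [9], provided that every window of a fixed length is jointly strongly connected.

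Known lower bounds do not show whether such connectivity is needed. The bounds in [10], [11] count the total number of bits, and the round bounds in [12] use a dimension that grows with the number of rounds. Closest to our argument is the tradeoff between rounds and bits of Assadi, Karpov, and Zhang [13] for planar linear programming. It rests on pointer chasing and round elimination [14], [15], and its hard instances are nonsmooth and built for a prescribed number of rounds. To exclude linear convergence, one smooth instance must remain hard forever. The loss per round must also stay bounded on average, however many rounds have passed.

This note makes three contributions.

1) We give a necessary and sufficient condition on the network for linear convergence with finite packets (Theorem 3). The sufficient part extends the linear convergence guarantee of [1, Theorem 1] to every network on which such a guarantee is possible. It uses a different algorithm, weaker assumptions on the costs, and none of their constants. In return, the agents must know $N$ and their own indices, and packets must have at least $3N+2$ bits.

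2) For every graph sequence, we determine the optimal worst-case convergence exponent to leading order as $b\to\infty$, with $n$, $N$, $T$, and the problem class fixed. This is a two-sided counterpart of the bandwidth bound in [1, Theorem 2]. The main tool is a lower bound for all algorithms (Theorem 2).

3) When each link may be jammed for a long-run fraction $\delta$ of the time, linear convergence can be guaranteed exactly when $\delta<1/\tau$, where $\tau$ is the value of a cut-covering linear program.

The algorithm combines familiar devices: zooming quantizers [16], search on nested lattices [17], and a synchronizer [18]. Trading long messages for rounds also appears in [13]. To our knowledge, the lower bound and the resulting characterizations are new.

Section II describes the model. Section III contains the algorithm and the main theorems, Section IV treats jamming, and Section V concludes.

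*Notations:* $\|\cdot\|$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. The floor acts coordinatewise, and $\ln_+=\max\{\ln,0\}$. Entropy $H$ and relative entropy are measured in nats.

## II. PROBLEM FORMULATION

The agents in $\mathcal V=\{1,\dots,N\}$, $N\ge2$, solve
$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\sum_{i=1}^N f_i(x).\tag{1}$$
Agent $i$ knows $f_i$, $N$, and its index $i$.

**Assumption 1:** Each $f_i$ has a locally Lipschitz gradient. The sum $f$ is convex, and its set of minimizers $X^*$ is nonempty and bounded.

**Assumption 2:** There are $\mu>0$ and an open set $\mathcal O\supset X^*$ such that $\|\nabla f(x)\|\ge\mu\,\mathrm{dist}(x,X^*)$ on $\mathcal O$.

For $0<\mu<NL$, let $\mathcal P(L,\mu)$ be the class of problems that satisfy both assumptions with this $\mu$ and have globally $L$-Lipschitz gradients $\nabla f_i$. The next lemma, proved in Appendix A, relates this setting to [1].

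**Lemma 1:** Assumptions 1–3 of [1] imply Assumptions 1 and 2 above. Conversely, strongly convex costs $f_i$ with Lipschitz gradients satisfy Assumptions 1–3 of [1] on every connected undirected graph.

A *schedule* is a sequence $(\mathcal E_k)_{k\ge1}$ of arc sets on $\mathcal V$, chosen independently of the costs. In slot $k$, each agent broadcasts a packet of $b$ bits at time $(k-1)T$. Agent $j$ receives the packet of $i$ by time $kT$ if $(i,j)\in\mathcal E_k$, and otherwise does not receive it. The bandwidth is $B=b/T$.

In a *$b$-bit algorithm*, the state $x_i(kT)$ and the packet sent by $i$ at time $kT$ are measurable functions of $f_i$, the packets received in slots $1,\dots,k$, and a shared random seed. These functions may depend on the schedule and on the problem class, and local computation is unrestricted. The algorithm of [1] is of this type. With $e(t)=\max_i\|x_i(t)-x^*\|$, the *convergence exponent* is
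$$\Lambda=\sup_{x^*\in X^*}\ \liminf_{t\to\infty}\frac1t\ln_+\frac1{e(t)}.$$
Linear convergence means $\Lambda>0$.

We use two measures of connectivity. Let $R(K)$ be the largest number of disjoint intervals in $\{1,\dots,K\}$ over each of which the union of the graphs is strongly connected.

Write $(i,k)\leadsto(j,l)$ if $k\le l$ and one can travel from $i$ to $j$ during slots $k+1,\dots,l$, in each slot either waiting or crossing one available arc. An *itinerary with $s$ hops* is a sequence of agents $a_0,\dots,a_s$. It is *completed by $K$* if there are $0=k_0\le\dots\le k_s\le K$ with $(a_{r-1},k_{r-1})\leadsto(a_r,k_r)$ for all $r$. Let $S(K)$ be the largest $s$ such that every itinerary with $s$ hops is completed by $K$. Define
$$\rho=\liminf_{K\to\infty}\frac{R(K)}K,\qquad \sigma=\liminf_{K\to\infty}\frac{S(K)}K .$$
For a fixed connected undirected graph, $S(K)=\lfloor K/\mathrm{diam}\rfloor$. In general,
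$$\Big\lfloor \frac{R(K)}{N-1}\Big\rfloor\le S(K),\qquad \Big\lfloor \frac{S(K)}{N}\Big\rfloor\le R(K).\tag{2}$$
Indeed, the set of agents reached from a given one grows in every strongly connected interval until it equals $\mathcal V$, so $N-1$ such intervals suffice for any hop. Conversely, every $N$ hops of the itinerary $1,2,\dots,N,1,2,\dots$ trace a closed walk through all agents. Hence $\sigma>0$ if and only if $\rho>0$.

## III. MAIN RESULT

### A. Algorithm Design

Let $b\ge3N+2$ and $\beta=\lfloor (b-N-2)/(2N)\rfloor\ge1$. The algorithm works in *rounds*, in each of which every agent delivers a $\beta$-bit message to all the others. It has three steps.

*1) Common Recursion Step:* Put $q_i(y,\varepsilon)=\varepsilon\lfloor\nabla f_i(y)/\varepsilon\rfloor$. All agents keep copies of a point $y$, a scale $\varepsilon$, a gain $G$, and the vectors $h_i=q_i(y,\varepsilon)$, $i\in\mathcal V$. Initially $y=0$ and $\varepsilon=G=1$. The initial integer vectors $h_i$ are sent in a self-delimiting code, one bit per round, which takes finitely many rounds. With $h=\sum_i h_i$, an *iteration* is one of the following.

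i) *Zoom.* If $\|h\|_\infty\le3N\varepsilon$, each agent reports the $n$ bits that turn $q_i(y,\varepsilon)$ into $q_i(y,\varepsilon/2)$. The vectors $h_i$ are updated and $\varepsilon$ is halved.

ii) *Trial.* Otherwise, take the first coordinate of $h$ of largest modulus. Obtain $y^+$ by moving that coordinate of $y$ by $\varepsilon/G$, against the sign of the coordinate of $h$. Agent $i$ reports $(q_i(y^+,\varepsilon)-h_i)/\varepsilon$ if this vector lies in $\{-1,0,1\}^n$, and reports an overflow otherwise. If no agent overflows, the trial is accepted: $y$ becomes $y^+$ and the $h_i$ are updated. Otherwise it is rejected and $G$ is doubled.

Every report fits into $2n$ bits, since $3^n+1\le4^n$.

*2) Encoding Step:* For an integer $p\ge1$, put $W=p2^p$ and $\varepsilon'=2^{-p}\varepsilon$. The *table of depth $p$* of agent $i$ has, for each $u\in\mathbb Z^n\cap[-W,W]^n$, the entry
$$\frac{q_i(y+\varepsilon'u/G,\ \varepsilon')-h_i}{\varepsilon'}\in\mathbb Z^n .\tag{3}$$
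An entry outside $[-W,W]^n$ is replaced by a blank. With $\Theta=(2W+1)^n$, the table takes $\Theta\lceil\log_2(\Theta+1)\rceil$ bits.

Let $p$ be the largest depth for which a report and a table fit into $\beta$ bits. If there is no such depth, the agents send their reports one bit per round. Otherwise, each message consists of the current report and the table. After the round, the agents carry out the current iteration and then continue for as long as all required reports can be computed from the tables. Note that $q_i(\cdot,\varepsilon')$ determines $q_i(\cdot,2^j\varepsilon')$ for every $j\ge0$.

*3) Communication and State Update Step:* Let $s_i$ be the number of rounds that agent $i$ has completed. In each slot it broadcasts:

- $s_i \bmod 4$;
- all $N$ messages of round $s_i$ (zeros if $s_i=0$);
- the messages of round $s_i+1$ that it holds, with an $N$-bit mask identifying them.

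This takes at most $2+N+2N\beta\le b$ bits. Whenever the agent holds all messages of round $s_i+1$, it completes that round and issues its next message. Let $y_i[k]$ be its latest copy of $y$ at time $kT$. From an arbitrary initial state, it follows
$$\dot x_i(t)=\frac{y_i[k]-x_i(kT)}{T},\qquad kT\le t<(k+1)T.\tag{4}$$

The following lemma is proved in Appendix B.

**Lemma 2:** All packets are decoded correctly, and by time $KT$ every agent has completed at least $S(K)$ rounds.

**Remark 1:** The algorithm uses no constant of the costs, no information about the schedule, and no link acknowledgments. The number of gradient evaluations per round grows with $b$.

### B. Convergence Analysis

**Theorem 1:** Let Assumptions 1 and 2 hold, and let $T>0$ and $b\ge3N+2$. There are $x^*\in X^*$ and $C,\omega>0$, independent of the schedule, such that the algorithm satisfies
$$\max_i\|x_i(t)-x^*\|\le C\exp\!\big(-\omega\,S(\lfloor t/T\rfloor-1)\big),\qquad t\ge T.\tag{5}$$
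On $\mathcal P(L,\mu)$, $\omega$ can be chosen to depend only on $n,N,L,\mu,b$, and to satisfy
$$\omega\ge\frac{\ln b-O(\ln\ln b)}{n}\qquad(b\to\infty).\tag{6}$$

*Proof:* By Assumption 1, the set $\Omega=\{f\le f(0)\}$ is compact. Let $L$ be a Lipschitz constant of every $\nabla f_i$ on the points within distance $1$ of $\Omega$.

In an accepted trial, $\|\nabla f_i(y^+)-h_i\|_\infty\le2\varepsilon$ for all $i$, while $\|h\|_\infty>3N\varepsilon$. By convexity,
$$f(y^+)\le f(y)+\langle\nabla f(y^+),y^+-y\rangle\le f(y)-N\varepsilon^2/G.\tag{7}$$
Thus $y$ stays in $\Omega$. If $G\ge L$, a trial changes each coordinate of $\nabla f_i$ by at most $\varepsilon$, so no agent overflows. Hence only finitely many trials are rejected, and $G\le\bar G:=\max\{1,2L\}$ throughout.

Call the iterations with $\varepsilon=2^{-k}$ *stage $k$*. By (7), every stage is finite. It ends with a zoom, at which $\|\nabla f(y)\|_\infty\le4N\varepsilon$. Therefore, at the start of stage $k\ge1$,
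$$\|\nabla f(y)\|\le8\sqrt n\,N2^{-k}.$$
Since $\Omega$ is compact, these starting points approach $X^*$. Choose $k_0$ so that every stage $k\ge k_0$ starts in $\mathcal O$ and contains no rejection. At the start of such a stage, convexity and Assumption 2 give
$$f(y)-\min f\le\|\nabla f(y)\|\,\mathrm{dist}(y,X^*)\le64nN^2\varepsilon^2/\mu .$$
By (7), the stage contains at most $J=\lceil64nN\bar G/\mu\rceil$ trials, each of length at most $2^{-k}$. Hence $y$ converges to some $x^*\in X^*$, and
$$\|y-x^*\|\le2J\,2^{-k}\quad\text{throughout stage }k\ge k_0.\tag{8}$$

An iteration takes at most $2n$ rounds, so each of these stages takes at most $2n(J+1)$ rounds. After $s$ or more rounds, we therefore have $\|y-x^*\|\le Ce^{-\omega s}$ with $\omega=\ln2/(2n(J+1))$. The sequence of round outcomes does not depend on the schedule. By (4), for $kT\le t<(k+1)T$ the state $x_i(t)$ lies on the segment joining $y_i[k-1]$ and $y_i[k]$. Lemma 2 now yields (5).

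For (6), suppose that $p\ge2J+2$, and consider a round that starts in a stage $k\ge k_0$ with data $(y,\varepsilon,G,h_i)$. Follow the recursion up to and including the zoom that opens stage $k+p$. In stage $k+j$ it makes at most $J$ coordinate steps of length $2^{p-j}\varepsilon'/G$. Every point visited thus has the form $y+\varepsilon'u/G$ with $u\in\mathbb Z^n$ and $\|u\|_\infty\le2J2^p\le W$.

In stage $k+j$, each coordinate of $h_i$ changes by at most $2^{-j}\varepsilon$ per trial and by at most $2^{-j-1}\varepsilon$ at the zoom. Its total change is at most $(2J+1)\varepsilon$. At a visited point, $q_i(\cdot,\varepsilon')$ differs from the current $h_i$ by less than $\varepsilon$ in each coordinate. So the entries (3) at these points are bounded by $(2J+2)2^p\le W$, and none is blank.

Each round therefore advances at least $p$ stages, and (8) allows $\omega=p\ln2$. A table takes $O(2^{np}p^{n+1})$ bits, so $p\ln 2\ge(\ln b-O(\ln\ln b))/n$. On $\mathcal P(L,\mu)$, the number $J$ depends only on $n,N,L,\mu$. This proves (6). ∎

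### C. A Lower Bound for All Algorithms

**Theorem 2:** Let $0<\nu<L$ and $\eta>0$. There are a constant $C_\eta$, depending only on $n,N,L/\nu,\eta$, and a probability distribution on problems in which every $f_i$ is $\nu$-strongly convex with $L$-Lipschitz gradient, with the following property. For every schedule, every $b$-bit algorithm, and every $K\ge1$,
$$\mathbb E\ln_+\frac1{e(KT)}\le s\Big[\frac{1+\eta}{n}\ln\Big(1+\frac{NbK}{s}\Big)+C_\eta\Big],\qquad s=S(K)+1.\tag{9}$$

The distribution hides the digits of $x^*$ in a tree. Fix an integer $m\ge6$ and put
$$M=m^n,\qquad Q=(Nm)^n,\qquad \Gamma=\{0,\dots,N(m-1)\}^n,$$
so that $|\Gamma|\le Q$. The nodes of the tree are the finite words $v$ over $\Gamma$, and $|v|$ is the depth of $v$. Agent $i$ has a label $\xi_i(v)$ at every node. All labels are independent and uniform on $\{0,\dots,m-1\}^n$. They define a *path* from the root by
$$X_{k+1}=\sum_{i=1}^N\xi_i(X_1\cdots X_k),\qquad k\ge0.$$
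The next lemma is proved in Appendix C.

**Lemma 3:** There is an integer $c_0\ge8N$, depending only on $n,N,L/\nu$, for which the following holds. Let $\theta=1/(c_0m)$ and $c_v=\sum_{l\le|v|}\theta^lv_l$, and let $I_v$ be the open cube with center $c_v$ and side $\theta^{|v|}$. Then cubes of equal depth are disjoint. Moreover, there are $\nu$-strongly convex costs $f_i$ with $L$-Lipschitz gradients, with $f_i$ depending only on $\xi_i$, whose sum has a minimizer $x^*$ satisfying $\|x^*-c_v\|_\infty\le\theta^{|v|}/4$ at every node $v$ of the path.

We use three standard facts about relative entropy $\mathrm{KL}$ [19]: the chain rule; superadditivity over marginals when the reference measure is a product; and the Donsker–Varadhan inequality $\mathbb E_PZ\le\mathrm{KL}(P\|U)+\ln\mathbb E_Ue^Z$.

*Proof of Theorem 2:* Use the costs of Lemma 3. It suffices to prove (9) for each value of the seed, so assume that the algorithm is deterministic.

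*Step 1: Ordering the packets.* Write $S=S(K)$. Some itinerary $a_0,\dots,a_{S+1}$ is not completed by $K$. Its consecutive agents are distinct, since deleting a repetition would leave an uncompleted itinerary with $S$ hops. Let $0=k_0<\dots<k_S\le K$ be the earliest arrival times along it. For $0\le r\le S$, put
$$\mathcal C_r=\{(i,l):l\le K,\ (a_r,k_r)\leadsto(i,l)\}.$$
Let $\mathcal C_{-1}=\mathcal V\times\{0,\dots,K\}$ and $\mathcal C_{S+1}=\emptyset$. These sets decrease with $r$.

For $l<K$, put the packet sent by $i$ at time $lT$ into *group $r$* if $(i,l)\in\mathcal C_r\setminus\mathcal C_{r+1}$. Because the arrival times are earliest, $(a_{r+1},l)\in\mathcal C_r$ implies $(a_{r+1},l)\in\mathcal C_{r+1}$. Thus
$$\text{agent }a_{r+1}\text{ sends no packet in group }r,\qquad -1\le r\le S.\tag{10}$$

List the packets by group, and by time within each group. Each $\mathcal C_r$ is closed under $\leadsto$ up to time $K$. Hence every packet is a function of its sender's labels and of packets earlier in the list.

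*Step 2: An observer.* Consider an observer who keeps a current node $v$ of the path, initially the root, and who has two moves.

- A *reading* discloses the next packet of the list.
- A *descent* discloses $\xi_1(v),\dots,\xi_N(v)$ and replaces $v$ by its child on the path.

The choice of move will depend only on the disclosed history. Each disclosed item is a function of the earlier history and of one agent's labels. Therefore every history is a product event, and $\xi_1,\dots,\xi_N$ are independent given the history.

Let $D_i$ be the relative entropy, with respect to the uniform law, of the conditional law of agent $i$'s labels on the subtree rooted at $v$. It is finite, and initially zero. Below, a prime denotes the value after one move, and expectations of primed quantities are conditional on the history.

Reading a packet of agent $i$ leaves $D_j$ unchanged for $j\ne i$. The mean increase of $D_i$ is the mutual information between the packet and the subtree labels, so
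$$\mathbb ED_i'\le D_i+b.\tag{11}$$

For a descent, let $d_i=\ln M-H(\xi_i(v))\ge0$, where the entropy is that of the conditional law. For $g\in\Gamma$, let $D_{i,g}$ be the relative entropy for the subtree rooted at $vg$, given also $\xi_i(v)$. The chain rule and superadditivity give
$$d_i+\mathbb E\sum_{g\in\Gamma}D_{i,g}\le D_i .$$
By independence, $D_i'=D_{i,g}$ for the child $vg$ that is actually selected. Hence
$$\mathbb ED_i'\le D_i-d_i.\tag{12}$$

Now let $j\ne i$, and condition on $\xi_l(v)$ for all $l\ne j$. The numbers $D_{i,g}$ are then fixed. The law $\pi$ of $g$ is a translate of the law of $\xi_j(v)$, so $H(\pi)=\ln M-d_j$. For positive $z_g$, Jensen's inequality gives
$$\sum_g\pi_g\ln z_g\le\ln\sum_gz_g-H(\pi).$$
Take $z_g=1+D_{i,g}$, remove the conditioning, and apply Jensen's inequality again. This yields
$$\mathbb E\ln(1+D_i')\le\ln(Q+D_i)-\ln M+d_j.\tag{13}$$

*Step 3: The length of a block of descents.* Suppose that the observer descends until $D_i\le Q$, and let $j\ne i$. While $D_i>Q$, we have $Q+D_i\le2(1+D_i)$. By (13), and by (12) for agent $j$, the nonnegative potential
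$$\Psi=\ln(1+D_i)+D_j$$
decreases in mean by at least $\ln(M/2)$ at each descent. By optional stopping, the block ends almost surely, and its expected length is at most
$$\frac{\ln(1+D_i)+D_j}{\ln(M/2)},\tag{14}$$
evaluated at its start. By (12) and Fatou's lemma, no $D_l$ increases in mean over the block.

*Step 4: The final depth.* The observer first reads group $-1$. Then, for $r=0,\dots,S$, it performs *block $r$*, descending until $D_{a_{r+1}}\le Q$, and afterwards reads group $r$.

By (10), $D_{a_r}\le Q$ at the start of block $r$, and $D_{a_{S+1}}\le Q$ at the very end. Let $\Delta_r$ count the packets of $a_{r+1}$ read before block $r$ and after the last earlier block aimed at the same agent. If there is no such block, count from the beginning. These numbers are deterministic, and $\sum_r\Delta_r\le NK$.

By (11) and Step 3, the mean of $D_{a_{r+1}}$ at the start of block $r$ is at most $Q+b\Delta_r$. Apply (14) with $i=a_{r+1}$ and $j=a_r$, and use the concavity of the logarithm. The final depth $\ell$ then satisfies
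$$\mathbb E\ell\le\sum_{r=0}^S\frac{\ln(1+Q+b\Delta_r)+Q}{\ln(M/2)}\le s\,\frac{\ln(1+NbK/s)+2Q}{\ln(M/2)}.\tag{15}$$

*Step 5: The error.* Put $j=a_{S+1}$. Condition on the final history and on the labels of all agents other than $j$. This fixes $x=x_{a_S}(KT)$. By independence, the law of agent $j$'s labels on the current subtree still has relative entropy at most $Q$.

Let $Z$ be the supremum of the integers $k\ge0$ with $\|x-x^*\|_\infty<\theta^{\ell+k}/4$, and let $Z=0$ if there is none. If $Z\ge k\ge1$, Lemma 3 shows that $x\in I_w$, where $w$ is the path node of depth $\ell+k$. Since $x$ lies in at most one cube of that depth, it determines $w$. For the path to pass through $w$, agent $j$ must have prescribed labels at $k$ prescribed nodes.

Under the uniform law $U$, the event $Z\ge k$ therefore has probability at most $M^{-k}$. Hence $\mathbb E_Ue^Z\le\sum_{k\ge0}(e/M)^k\le2$, and the Donsker–Varadhan inequality gives $\mathbb EZ\le Q+1$.

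Finally, $e(KT)\ge\theta^{\ell+Z+1}/4\ge\theta^{\ell+Z+2}$, so
$$\mathbb E\ln_+\frac1{e(KT)}\le(\mathbb E\ell+Q+3)\ln(c_0m).$$
Choose $m$ so large that $\ln(c_0m)/\ln(m^n/2)\le(1+\eta)/n$. Then (15) gives (9). ∎

### D. Bandwidth Analysis

For a given schedule and a class $\mathcal P(L,\mu)$, define the optimal exponent
$$\Lambda^*(b)=\sup_{b\text{-bit algorithms}}\ \inf_{\mathcal P(L,\mu)}\mathbb E\Lambda ,$$
where the expectation is over the seed.

**Theorem 3:** Fix $n\ge1$, $N\ge2$, $T>0$, $0<\mu<NL$, and any schedule.

i) If $\rho>0$ and $b\ge3N+2$, the algorithm of Section III-A converges linearly on every problem that satisfies Assumptions 1 and 2.

ii) If $\rho=0$, then for every finite $b$ and every $b$-bit algorithm, there is a problem in $\mathcal P(L,\mu)$, with strongly convex local costs, on which the algorithm almost surely fails to converge linearly.

iii) The optimal exponent satisfies
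$$\lim_{b\to\infty}\frac{\Lambda^*(b)}{\ln b}=\frac{\sigma}{nT}.\tag{16}$$
The algorithm of Section III-A attains this limit.

*Proof:* Theorem 1 gives $\Lambda\ge\omega\sigma/T$. Together with (2), this proves i). Together with (6), it proves the lower bound in (16).

Apply Theorem 2 with $\nu=\mu/N$, so that the random problem belongs to $\mathcal P(L,\mu)$. Divide (9) by $KT$, and let $K\to\infty$ along a sequence on which $S(K)/K\to\sigma$. Fatou's lemma gives
$$\mathbb E\Lambda\le\frac\sigma T\Big[\frac{1+\eta}{n}\ln\Big(1+\frac{Nb}\sigma\Big)+C_\eta\Big],\tag{17}$$
where the expectation is over the problem and the seed, and the right side is zero when $\sigma=0$.

If $\rho=0$, then $\sigma=0$ by (2). Thus $\Lambda=0$ almost surely for almost every problem, which proves ii). In general, the right side of (17) bounds $\Lambda^*(b)$. Letting $b\to\infty$ and then $\eta\to0$ proves iii). ∎

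**Remark 2:** Consider the fixed graph of [1]. Taking $b=3N+2$ and $T=b/B$ in Theorem 1 gives linear convergence for every bandwidth $B>0$, with an exponent at least proportional to $B$. If instead $T$ is fixed, then (16) reads
$$\Lambda^*(b)\sim\frac{\ln b}{n\,T\,\mathrm{diam}} .$$
The shortest packets that guarantee a rate $O(\gamma^{-t})$ then have $\gamma^{(1+o(1))\,nT\,\mathrm{diam}}$ bits as $\gamma\to\infty$. The logarithmic bandwidth bound of [1] therefore requires a shrinking sampling period, whatever algorithm is used. Sending different packets on different links does not change (16), since this multiplies $b$ by at most $N-1$.

## IV. EXAMPLE

Let $(\mathcal V,\mathcal E)$ be a strongly connected directed graph. Call a schedule *$\delta$-jammed* if $\mathcal E_k\subset\mathcal E$ for all $k$ and each arc of $\mathcal E$ is missing on a set of slots of upper density at most $\delta$. This budget constrains only long-run averages, unlike the budgets on all time windows used for consensus in [20].

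For a nonempty proper subset $U\subset\mathcal V$, let $\partial U$ be the set of arcs leaving $U$. Define
$$\tau=\min\Big\{\sum_{a\in\mathcal E}w_a:\ w\ge0,\ \sum_{a\in\partial U}w_a\ge1\text{ for all }U\Big\}.\tag{18}$$
For an undirected graph, viewed as having both arcs on each edge, $\tau$ is the Held–Karp relaxation [21] of the length of a shortest closed walk through all agents.

**Corollary 1:** The minimum of $\rho$ over $\delta$-jammed schedules is $\max\{1-\delta\tau,0\}$. Hence finite packets can guarantee linear convergence on $\mathcal P(L,\mu)$ for all such schedules if and only if $\delta<1/\tau$.

*Proof:* Let $w$ solve (18). In a slot whose graph is not strongly connected, some $\partial U$ is entirely jammed, so the jammed arcs have weight at least $1$. There are at most $\delta\tau K+o(K)$ such slots among the first $K$. Every other slot is a strongly connected interval by itself. Thus $\rho\ge1-\delta\tau$.

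By linear programming duality, there are $\lambda_U\ge0$ with $\sum_U\lambda_U=\tau$ and $\sum_{U:\,a\in\partial U}\lambda_U\le1$ for every arc $a$. Put $\chi=\max\{1-\delta\tau,0\}$, and build a schedule from frames $j=1,2,\dots$. Frame $j$ has one unjammed block of $\lfloor\chi j\rfloor$ slots. For each $U$, it also has a block of $\lfloor(1-\chi)\lambda_Uj/\tau\rfloor$ slots in which $\partial U$ is jammed.

The first $K$ slots meet $O(\sqrt K)$ blocks, and each arc is jammed with density at most $(1-\chi)/\tau\le\delta$. A strongly connected interval cannot lie inside one jammed block, so it contains an unjammed slot or the first slot of a block. Therefore $R(K)\le\chi K+O(\sqrt K)$. The last assertion follows from Theorem 3. ∎

The sets $\partial\{i\}$ are disjoint, so $\tau\ge N$, with equality when the graph has a Hamiltonian cycle. For a tree, $\tau=2(N-1)$.

For the ring of twelve agents simulated in [1], the threshold is therefore exactly $1/12$. At the threshold, let the jammer silence the agents in turn, each for $j$ slots in frame $j$. Every link still delivers $11/12$ of its packets. Yet $S(K)=O(\sqrt K)$, and (9) gives
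$$\mathbb E\ln_+\frac1{e(KT)}=O(\sqrt K\ln K)$$
for every algorithm with finite packets. By Lemma 1, the hard costs satisfy all the assumptions of [1].

## V. CONCLUSION

Under Assumptions 1 and 2, labeled agents with finite packets can guarantee linear convergence exactly when the network is jointly strongly connected with positive frequency. For long packets, the optimal worst-case exponent is $(\sigma+o(1))\ln b/(nT)$. The lower bound uses costs whose gradients are only Lipschitz, and we make no claim of necessity for smoother classes. The smallest packet length that works on every schedule with $\rho>0$, and the exact optimal exponent at a fixed $b$, are left open.

## APPENDIX

### A. Proof of Lemma 1

Let $\mathbf L$ be the graph Laplacian tensored with $I_n$, and let $\mathbf g(\mathbf x)$ stack the vectors $\nabla f_i(x_i)$. Put
$$F(\mathbf x,\boldsymbol\lambda)=\big(\mathbf g(\mathbf x)+\mathbf L\mathbf x+\mathbf L\boldsymbol\lambda,\ -\mathbf L\mathbf x\big),\qquad Z^*=F^{-1}(0).$$
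The assumptions of [1] are the following: each $f_i$ is convex with a Lipschitz gradient; each $f_i$ has a nonempty compact set of minimizers; and $\mathrm{dist}(z,Z^*)\le\kappa\|F(z)\|$ on an open set containing $Z^*$.

Under these assumptions each $f_i$ is coercive, so Assumption 1 holds. Define
$$z(x)=\big(\mathbf 1\otimes x,\ -\mathbf L^\dagger\mathbf g(\mathbf 1\otimes x)\big).$$
Then $F(z(x))=(\mathbf 1\otimes\nabla f(x)/N,\,0)$. The map $z$ is continuous and sends $X^*$ into $Z^*$. Every point of $Z^*$ has primal part $\mathbf 1\otimes x^*$ with $x^*\in X^*$. Hence, on an open set containing $X^*$,
$$\sqrt N\,\mathrm{dist}(x,X^*)\le\mathrm{dist}(z(x),Z^*)\le\kappa\|\nabla f(x)\|/\sqrt N .$$
This is Assumption 2 with $\mu=N/\kappa$.

For the converse, only subregularity needs proof. Let the costs be $\nu$-strongly convex. Let $z^*=(\mathbf x^*,\boldsymbol\lambda^*)$ be the point of $Z^*$ nearest to $z=(\mathbf x,\boldsymbol\lambda)$, and put $d=\|z-z^*\|$. Then
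$$\nu\|\mathbf x-\mathbf x^*\|^2\le\langle F(z),z-z^*\rangle\le\|F(z)\|\,d .$$
Since $\boldsymbol\lambda-\boldsymbol\lambda^*\perp\ker\mathbf L$, the first component of $F$ gives $\|\boldsymbol\lambda-\boldsymbol\lambda^*\|\le C(\|F(z)\|+\|\mathbf x-\mathbf x^*\|)$. Therefore $d^2\le C'(\|F(z)\|^2+\|F(z)\|d)$, which implies $d\le\kappa\|F(z)\|$ for some $\kappa$. ∎

### B. Proof of Lemma 2

To complete round $s$, an agent needs the round-$s$ message of every agent $j$, and $j$ issues it only after completing round $s-1$. Thus $|s_i-s_j|\le1$ at all times, and the residues modulo $4$ identify the rounds in a packet.

A packet that contains a message of round $s+1$ either comes from an agent that has completed round $s$ and carries all of that round, or carries all of round $s+1$ itself. In both cases the receiver has completed round $s$ after processing it. So agent $i$ never retains a message of a round beyond $s_i+1$. Messages of rounds before $s_i$ are already held by everyone. Consequently, if $(i,k)\leadsto(j,l)$, then $j$ holds at time $lT$ every message that $i$ held at time $kT$.

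We show by induction on $s$ that $s_j\ge s$ at time $KT$ whenever all $s$-hop itineraries ending at $j$ are completed by $K$. The case $s=0$ is trivial. For $s\ge1$ and each $i$, let $k_i$ be the least time by which all $(s-1)$-hop itineraries ending at $i$ are completed. Appending $j$ to the slowest of them shows that $(i,k_i)\leadsto(j,K)$. By induction, $i$ has issued its messages for rounds $1,\dots,s$ by time $k_iT$. Hence $j$ holds all messages of these rounds at time $KT$. ∎

### C. Proof of Lemma 3

The centers of depth $k$ are distinct points of $\theta^k\mathbb Z^n$, because all digits are smaller than the integer $1/\theta$. Thus the cubes of depth $k$ are disjoint. Let the *core* of $v$ be the closed cube with center $c_v$ and side $\theta^{|v|}/2$. Since $Nm\theta\le1/8$, the cube of every child of $v$ lies in the core of $v$. It follows that the shells $I_v\setminus\mathrm{core}(v)$ are pairwise disjoint.

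Fix a smooth function $\psi$ that equals $1$ on $[-1/4,1/4]^n$ and has compact support in $(-1/2,1/2)^n$. Put $\varphi_a(z)=\langle a,z\rangle\psi(z)$ and $\alpha=(\nu+L)/2$, and define
$$f_i(x)=\frac\alpha2\|x\|^2-\alpha N\sum_v\theta^{2|v|+1}\,\varphi_{\xi_i(v)}\Big(\frac{x-c_v}{\theta^{|v|}}\Big).$$
At each depth, at most one summand is nonzero at any point. The series and its gradient therefore converge uniformly.

The summand of $v$ vanishes outside $I_v$. On the core of $v$ it is affine, with gradient $\theta^{|v|+1}\xi_i(v)$. Its Hessian thus vanishes off the shell of $v$, and has norm at most $c_\psi m\theta=c_\psi/c_0$, where $c_\psi$ depends only on $n$. Choose $c_0\ge8N$ with $\alpha Nc_\psi/c_0\le(L-\nu)/2$.

Since the shells are disjoint, every truncation of $f_i$ at a finite depth has its Hessian between $\nu I$ and $LI$. In the limit, $f_i$ is $\nu$-strongly convex with an $L$-Lipschitz gradient.

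The point $x^*=\sum_{k\ge1}\theta^kX_k$ is the limit of the centers along the path. It therefore lies in the core of every path node, and in no other cube. Hence
$$\nabla f(x^*)=\alpha N\Big(x^*-\sum_{k\ge0}\theta^{k+1}\sum_{i=1}^N\xi_i(X_1\cdots X_k)\Big)=0 .$$
So $x^*$ is the minimizer, and it satisfies the stated bound. ∎
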